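\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,caption}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{Sharp Complexity of Distributed Proximal Splitting}\\
\textbf{with Exact or Stochastic Gradients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condat, Malinovsky and Richt\'arik proved an $O(1/k^2)$ last-iterate rate for the strongly convex problem of minimizing $F+R+H\circ K$, and left the case of stochastic gradients open. We determine the complexity of this problem, for exact or stochastic gradients, up to a factor $1+o(1)$ that is uniform in the condition number, the operator norm and the noise level. The upper bound comes from two fully split algorithms with explicit parameters. The lower bound holds for all randomized methods, and shows that the time needed to overcome ill-conditioning adds to the time imposed by nonsmoothness and noise. The same formula gives the number of rounds needed by distributed splitting methods.
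\end{abstract}

\section{Introduction}

We study how many rounds a master and $M\geq 1$ nodes need to solve
\begin{equation}
\minimize_{x\in\mathcal{X}}\; R(x)+\frac1M\sum_{m=1}^M\big(F_m(x)+H_m(K_mx)\big).\label{eq:dist}
\end{equation}
All spaces are finite-dimensional real Hilbert spaces. The master holds the proper closed convex function $R$. Node $m$ holds a differentiable function $F_m$, a proper closed convex function $H_m$ and a linear operator $K_m:\mathcal X\to\mathcal U_m$. The functions $R$ and $H_m$ are accessed through proximity operators, and $F_m$ through gradients, which may be noisy.

Take $M=1$ for the moment. Let $F$ be $L_F$-smooth, let $F$ and $R$ have strong convexity constants $\mu_F,\mu_R\geq0$, and set
\begin{equation}
\mu\coloneqq\mu_F+\mu_R>0,\qquad \kappa\coloneqq(L_F+\mu_R)/\mu.\label{eq:kappa}
\end{equation}
The acceleration theorem of Condat, Malinovsky and Richt\'arik \cite[Theorems 3 and 7]{cmr} states that the PD3O algorithm \cite{yan}, with exact gradients and decreasing stepsizes, satisfies $\|x^k-x^\star\|^2=O(1/k^2)$. In their bound, the squared initial primal error is weighted by a factor of order $L_F^2/(\mu k)^2$, and the dual one by $\|K\|^2/(\mu k)^2$. We replace this theorem by matching upper and lower bounds that also cover noisy gradients.

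\subsection{Contributions}

Let $D_x$ and $D_u$ bound the initial primal and dual distances to a solution, let $\eta\geq\|K\|^2$, and let $\sigma^2\geq0$ bound the variance of the gradients.

\begin{enumerate}
\item \textbf{A faster algorithm that tolerates noise.} With the same calls per iteration as PD3O, we obtain (Theorem~\ref{th:main})
\begin{equation*}
\E\|x^k-x^\star\|^2\leq\frac{2(\kappa-1)D_x^2}{(k-\frac12)^2}+\frac{\eta D_u^2}{4\mu^2(k-\frac12)^2}+\frac{\sigma^2}{\mu^2(k-\frac12)}.
\end{equation*}
The parameters do not depend on $D_x$, $D_u$, $\sigma$ or the horizon.

\item \textbf{The complexity, with its constants.} For $\kappa\geq2$, the least number of rounds that guarantees $\E\|\hat x-x^\star\|^2\leq\eps^2$ is $(1+o(1))\overline N$, where
\begin{equation}
\overline N\coloneqq\frac{\log(D_x/\eps)}{-\log(1-\kappa^{-1/2})}+T(\eps),\qquad
T(\eps)\coloneqq\frac{\sigma^2+\sqrt{\sigma^4+\mu^2\eps^2\eta D_u^2}}{2\mu^2\eps^2}.\label{eq:law}
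\end{equation}
The $o(1)$ term vanishes as $\eps/D_x\to0$, \emph{uniformly in all the other parameters} (Theorem~\ref{th:law}). The formula is therefore sharp also when its terms are comparable. This is our main result.

\item \textbf{Distributed versions.} Both results hold for every $M$, with one vector sent in each direction per node and round (Theorem~\ref{th:dist}). Only the constants of $\frac1M\sum_mF_m$ and the norm of $\frac1M\sum_mK_m^*K_m$ matter.
\end{enumerate}

\subsection{Related Work}

The $O(1/k^2)$ rate goes back to Chambolle and Pock \cite{cp} for $F=0$ and to Davis and Yin \cite{dy} for $K=I$. The extension in \cite{cmr} rests on a lifting of O'Connor and Vandenberghe \cite{ov}, which we use too.

Each constant in \eqref{eq:law} is known when only one difficulty is present. For $R=H=0$ and $\sigma=0$, the factor $1-\kappa^{-1/2}$ is attained by the triple momentum method \cite{tmm} and by ITEM \cite{item}, and is optimal \cite{dt}. Prox-ITEM \cite{proxitem} extends this to arbitrary $R$. For $F=0$ and $K=I$, Chari, Jang, Ryu and A\c{c}\i kme\c{s}e \cite{fdr} obtained the leading term $1/(4\mu^2k^2)$ with their fast Douglas--Rachford method and proved it optimal. The term $\sigma^2/(\mu^2k)$ is the classical asymptotic limit of stochastic approximation \cite{pj}.

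When several difficulties are present, the results we know of determine the complexity only up to constant or logarithmic factors. Nesterov acceleration has been combined with deterministic primal--dual splitting in \cite{driggs} and, most recently, in \cite{apapc,recipe}; the linear rates in these works need additional structure, such as smoothness of $H$. Stochastic three-term problems are treated in \cite{yvc,zc,zht,zhao}. For $H=0$, multistage methods attain the order $\sqrt\kappa\log(D_x/\eps)+\sigma^2/(\mu\eps)^2$, up to the constants inside the logarithm \cite{gl,masg}. To our knowledge, \eqref{eq:law} is new even in this case.

The separate sharp results do not say how the terms combine. Suppose that the first term of $\overline N$, the quantity $\sqrt\eta D_u/(2\mu\eps)$ and the quantity $\sigma^2/(\mu\eps)^2$ all equal $n$. The separate lower bounds give about $n$ rounds, and their sum is $3n$. The answer given by \eqref{eq:law} is $\frac{3+\sqrt5}{2}n$.

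We borrow several tools. Our first algorithm uses the averaging scheme of \cite{at,tseng}. The second uses the scalar sequence of ITEM and Nesterov's smoothing \cite{nes}. The first part of our hard problem is a Moreau envelope in the spirit of \cite{dt}. Randomized methods are handled by a random rotation, as in \cite{ws}, together with margins proportional to the norm, as in \cite{gkns}.

\subsection{Organization of the paper}

Section~\ref{sec:three} presents the algorithms and the results for $M=1$, and Section~\ref{sec:dist} their distributed versions. The algorithms are analyzed in Section~\ref{sec:upper}, the lower bound is proved in Section~\ref{sec:lower}, and the distributed results are derived in Section~\ref{sec:distproof}.

\section{Three Functions, a Linear Operator and Noisy Gradients}\label{sec:three}

We first consider
\begin{equation}
\minimize_{x\in\mathcal X}\;F(x)+R(x)+H(Kx),\label{eq:pb}
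\end{equation}
with $K:\mathcal X\to\mathcal U$, a constant $\eta>0$ such that $\eta\geq\|K\|^2$, and $L_F>0$, $\mu_F$, $\mu_R$ as in \eqref{eq:kappa}. We write
\begin{equation*}
F_0\coloneqq F-\tfrac{\mu_F}{2}\|\cdot\|^2,\qquad R_0\coloneqq R-\tfrac{\mu_R}{2}\|\cdot\|^2,\qquad L\coloneqq L_F-\mu_F=(\kappa-1)\mu.
\end{equation*}
Both functions are convex, and $F_0$ is $L$-smooth. The following assumptions are in force throughout.

\begin{assumption}
There is a pair $(x^\star,u^\star)$ with $0\in\nabla F(x^\star)+\partial R(x^\star)+K^*u^\star$ and $u^\star\in\partial H(Kx^\star)$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $k$-th gradient call, at a point $y$, returns $\nabla F(y)+\xi^k$. Conditionally on the past, $\xi^k$ has mean zero and $\|\xi^k\|^2$ has mean at most $\sigma^2$.
\end{assumption}

The first assumption is that of \cite{cmr}, whose setting is the case $\sigma=0$.

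\subsection{The PDPR and Warm-up Algorithms}

Our first algorithm is a primal--dual Peaceman--Rachford (PDPR) iteration, in which the gradient is evaluated at an averaged point. Its parameters are
\begin{equation*}
r_k=2\mu k,\quad \nu_k=r_{k-1}+r_k,\quad \alpha_k=\frac{2k-1}{k^2},\quad \ell_k=\frac{4L}{2k-1},\quad \gamma_k=\frac1{\ell_k+\mu_F+r_{k-1}}.
\end{equation*}
A proximity operator with stepsize zero is read as the identity, so that $u^1=u^0$.

\begin{algorithm}[ht]
\caption*{\textbf{PDPR Algorithm}}
\begin{algorithmic}
\STATE \textbf{input:} $x^0\in\mathcal X$, $u^0\in\mathcal U$
\STATE \textbf{initialize:} $\bar x^0\coloneqq x^0$, $v^0\coloneqq u^0$, $s^0\coloneqq K^*u^0$
\FOR{$k=1,2,\ldots$}
\STATE $y^k\coloneqq(1-\alpha_k)\bar x^{k-1}+\alpha_kx^{k-1}$
\STATE $g^k\coloneqq\nabla F(y^k)+\xi^k-\mu_Fy^k$
\STATE $u^k\coloneqq\prox_{r_{k-1}H^*/\eta}(v^{k-1})$
\STATE $b^k\coloneqq2K^*u^k-s^{k-1}$
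\STATE $x^k\coloneqq\prox_{\gamma_kR}\big(\gamma_k(\ell_kx^{k-1}-g^k-b^k)\big)$
\STATE $s^k\coloneqq b^k+\nu_kx^k$
\STATE $v^k\coloneqq2u^k-v^{k-1}+\frac{\nu_k}{\eta}Kx^k$
\STATE $\bar x^k\coloneqq(1-\alpha_k)\bar x^{k-1}+\alpha_kx^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second algorithm reduces the initial primal error at a nearly optimal linear rate, down to a level set by $\sigma$ and the initial dual error. Given $\theta\in(0,1]$, let
\begin{equation*}
\tau=\frac{\theta\kappa\mu}{\eta},\qquad q=\frac1{\sqrt{(1+\theta)\kappa}},\qquad \Lambda=L+\tau\eta=\frac{\mu(1-q^2)}{q^2}.
\end{equation*}
Starting from $a_0=1$ and $t_0=0$, define
\begin{equation*}
t_k=\frac{qa_{k-1}+\sqrt{q^2+t_{k-1}^2}}{1-q^2},\quad a_k=a_{k-1}+qt_k,\quad
\beta_{k-1}=\frac{qt_{k-1}^2}{2\mu t_k},\quad \delta_k=\frac{qt_k}{\mu}-\beta_{k-1}.
\end{equation*}
We will see that $0<\delta_k/a_k<1/\mu$. The step on $R_0$ below is thus one call to the proximity operator of $R$, since $\prox_{\gamma R_0}(z)=\prox_{\gamma R/(1-\gamma\mu_R)}\big(z/(1-\gamma\mu_R)\big)$ whenever $\gamma\mu_R<1$.

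\begin{algorithm}[ht]
\caption*{\textbf{Warm-up Algorithm}}
\begin{algorithmic}
\STATE \textbf{input:} $x^0\in\mathcal X$, $u^0\in\mathcal U$, $\theta\in(0,1]$
\STATE \textbf{initialize:} $z^0\coloneqq x^0$, $p^0\coloneqq0$
\FOR{$k=1,2,\ldots$}
\STATE $y^k\coloneqq\frac{t_{k-1}^2}{t_k^2}p^{k-1}+\frac{2q}{(1-q^2)t_k}z^{k-1}$
\STATE $g^k\coloneqq\nabla F(y^k)+\xi^k-\mu_Fy^k+K^*\prox_{\tau H^*}(u^0+\tau Ky^k)$
\STATE $p^k\coloneqq y^k-g^k/\Lambda$
\STATE $\bar z^k\coloneqq z^{k-1}-\frac{qt_k}{\mu}g^k$
\STATE $x^k\coloneqq\prox_{(\delta_k/a_k)R_0}(\bar z^k/a_k)$
\STATE $z^k\coloneqq a_kx^k-\frac{\beta_k}{\delta_k}(\bar z^k-a_kx^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Complexity Analysis}

\begin{theorem}[convergence rate of the PDPR algorithm]\label{th:main}
In the PDPR algorithm, for every $k\geq1$,
\begin{equation*}
\E\|x^k-x^\star\|^2\leq\frac{2(\kappa-1)\|x^0-x^\star\|^2}{(k-\frac12)^2}+\frac{\eta\|u^0-u^\star\|^2}{4\mu^2(k-\frac12)^2}+\frac{\sigma^2}{\mu^2(k-\frac12)}.
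\end{equation*}
\end{theorem}

For $\sigma=0$, this improves on \cite[Theorem 3]{cmr} in both remaining terms. The primal weight is of order $L_F/\mu$ instead of $(L_F/\mu)^2$, and the dual weight is asymptotically divided by at least four.

\begin{theorem}[convergence rate of the warm-up algorithm]\label{th:warm}
In the warm-up algorithm, for every $k\geq1$,
\begin{equation*}
\big(\E\|x^k-x^\star\|^2\big)^{1/2}\leq2(1-q)^k\|x^0-x^\star\|+\frac{\sqrt\eta\,\|u^0-u^\star\|}{\mu\sqrt{\theta\kappa}}+\frac{2\sigma}{\mu\kappa^{1/4}}.
\end{equation*}
\end{theorem}

Both theorems are proved in Section~\ref{sec:upper}.

We now define the complexity. A \emph{method} is any measurable, possibly randomized, procedure that knows $x^0$, $u^0$, $K$ and the constants of the problem, and works in rounds. In each round it makes at most one call to each of the gradient oracle, $\prox_{\gamma R}$ and $\prox_{\gamma'H^*}$. The points, the stepsizes and the order of the calls may be chosen adaptively, and the use of $K$ is free. One iteration of either algorithm above is one round.

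Fix $L_F,\mu_F,\mu_R,\eta$, as well as $\sigma\geq0$, $D_x>0$ and $D_u\geq0$. Let $N^\star(\eps)$ be the least $N$ with the following property. For all spaces, initial points and $K$, some $N$-round method outputs $\hat x$ with $\E\|\hat x-x^\star\|^2\leq\eps^2$, for all functions and noises with these constants such that $\|x^0-x^\star\|\leq D_x$ and $\|u^0-u^\star\|\leq D_u$.

We abbreviate
\begin{equation*}
A\coloneqq\frac{\eta D_u^2}{4\mu^2},\qquad B\coloneqq\frac{\sigma^2}{\mu^2}.
\end{equation*}
Then $T(\eps)$ in \eqref{eq:law} is the largest root of $\eps^2T^2=A+BT$.

\begin{theorem}[lower bound]\label{th:lower}
Suppose that $\kappa>1$. Let $N_0\geq0$ be an integer and set $\rho\coloneqq\frac13(1-\kappa^{-1/2})^{N_0}D_x$. Then, for every $\eps\in(0,\rho)$,
\begin{equation*}
N^\star(\eps)\geq N_0+T(\eps)-T(\rho).
\end{equation*}
This holds already for $K=\sqrt\eta\,I$ and i.i.d.\ Gaussian noise.
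\end{theorem}

The proof is in Section~\ref{sec:lower}. The three theorems combine into our main result.

\begin{theorem}[sharp complexity]\label{th:law}
There is an absolute constant $C$ such that, whenever $\kappa\geq2$ and $0<\eps<D_x/3$,
\begin{equation*}
\overline N-C(\kappa\overline N)^{1/3}-\frac{3\eps}{D_x}T(\eps)\;\leq\;N^\star(\eps)\;\leq\;\overline N+C(\kappa\overline N)^{1/3},
\end{equation*}
and
\begin{equation*}
\left|\frac{N^\star(\eps)}{\overline N}-1\right|\leq\frac{C}{\big(\log(D_x/\eps)\big)^{2/3}}.
\end{equation*}
The upper bound is achieved by one run of the warm-up algorithm followed by three runs of the PDPR algorithm.
\end{theorem}

\begin{proof}
Set $\chi=-\log(1-\kappa^{-1/2})$, $N_1=\chi^{-1}\log(D_x/\eps)$, $T=T(\eps)$ and $\lambda=(2\overline N/\sqrt\kappa)^{1/3}$. Since $\kappa\geq2$, we have $\kappa^{-1/2}\leq\chi\leq2\kappa^{-1/2}$, hence $\lambda^3\geq\log(D_x/\eps)>1$. Moreover
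\begin{equation*}
\lambda\sqrt\kappa=(2\kappa\overline N)^{1/3}=2\overline N/\lambda^2.
\end{equation*}
So the second claim follows from the first.

\emph{Upper bound.} Each run starts from the output of the previous one and from the original dual point $u^0$. Let
\begin{equation*}
\mathcal E\coloneqq\eps^2+\frac{A}{\lambda^2\kappa}+\frac{B}{\sqrt\kappa}.
\end{equation*}
Run the warm-up algorithm with $\theta=\lambda^{-2}$ for $k_1=\lceil\log(D_x/\eps)/\chi'\rceil$ rounds, where $\chi'=-\log(1-q)$. We have $\chi-\chi'\leq4(\kappa^{-1/2}-q)\leq2\theta q\leq2\theta\chi'$. Therefore
\begin{equation*}
k_1\leq(1+2\theta)N_1+1\leq N_1+\lambda\sqrt\kappa+1.
\end{equation*}
By Theorem~\ref{th:warm}, the mean squared error is then at most $12(\eps^2+\lambda^2A/\kappa+B/\sqrt\kappa)\leq12\lambda^4\mathcal E$.

By Theorem~\ref{th:main}, applied conditionally on the starting point, a PDPR run of $\lceil\lambda\sqrt\kappa+\frac12\rceil$ rounds turns a mean squared error $e$ into at most $2e/\lambda^2+\mathcal E$. After two such runs the error is at most $51\mathcal E$.

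The last run has $\lceil t+\frac12\rceil$ rounds, with $t=T+\Delta$ and $\Delta=153\lambda\sqrt\kappa$. Its error is at most $(102\kappa\mathcal E+A+Bt)/t^2$. Using $A\leq\eps^2T^2$, $B\leq\eps^2T$ and $T\leq\lambda^3\sqrt\kappa/2$, we get
\begin{equation*}
102\kappa\mathcal E\leq102\eps^2\big(\kappa+\tfrac32T\lambda\sqrt\kappa\big)\leq\eps^2\Delta(T+\Delta)\leq\eps^2t^2-Bt-A.
\end{equation*}
The final error is thus at most $\eps^2$, after $N_1+T+O(\lambda\sqrt\kappa)$ rounds in total.

\emph{Lower bound.} Apply Theorem~\ref{th:lower} with $N_0=\lfloor\max(N_1-\chi^{-1}\log(6\lambda^3),0)\rfloor$. Either $N_0=0$ and $\rho=D_x/3$, or $\rho\geq2\lambda^3\eps$. In both cases $\rho>\eps$. Since $\eps\mapsto\eps T(\eps)$ is nonincreasing,
\begin{equation*}
T(\rho)\leq\frac\eps\rho T\leq\frac{3\eps}{D_x}T+\frac{\sqrt\kappa}4.
\end{equation*}
Finally, $N_0\geq N_1-\sqrt\kappa\log(6\lambda^3)-1=N_1-O(\lambda\sqrt\kappa)$.
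\end{proof}

\begin{remark}
Theorem~\ref{th:law} is a worst-case statement over all dimensions, and it counts rounds; it does not address methods that call the three oracles at different frequencies. The lengths of the four runs depend on $D_x$, $D_u$, $\sigma$ and $\eps$. We have not optimized $C$, and we do not claim that the remainder $(\kappa\overline N)^{1/3}$ has the right order.
\end{remark}

\section{Distributed Algorithms}\label{sec:dist}

We return to \eqref{eq:dist}. Now $L_F$ and $\mu_F$ are the constants of the average $F=\frac1M\sum_mF_m$; the individual $F_m$ need not be convex. We assume that there are $x^\star$ and $u_m^\star\in\partial H_m(K_mx^\star)$ with $0\in\nabla F(x^\star)+\partial R(x^\star)+\frac1M\sum_mK_m^*u_m^\star$. Conditionally on the past, the noises $\xi_m^k$ at the nodes are independent and centered, with variances at most $\sigma_m^2$. We take
\begin{equation}
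\eta\geq\Big\|\frac1M\sum_{m=1}^MK_m^*K_m\Big\|,\qquad\sigma^2\geq\frac1{M^2}\sum_{m=1}^M\sigma_m^2,\qquad\|u\|^2\coloneqq\frac1M\sum_{m=1}^M\|u_m\|^2.\label{eq:distconst}
\end{equation}
In a round, each node calls its gradient oracle and its proximity operator at most once, and the master calls the proximity operator of $R$ at most once.

\begin{algorithm}[ht]
\caption*{\textbf{Distributed PDPR Algorithm}}
\begin{algorithmic}
\STATE \textbf{input:} $x^0$, $(u_m^0)_{m=1}^M$
\STATE \textbf{initialize} at each node: $\bar x^0\coloneqq x^0$, $v_m^0\coloneqq u_m^0$, $s_m^0\coloneqq K_m^*u_m^0$
\FOR{$k=1,2,\ldots$}
\STATE at each node $m$:
\STATE \quad $y^k\coloneqq(1-\alpha_k)\bar x^{k-1}+\alpha_kx^{k-1}$
\STATE \quad $u_m^k\coloneqq\prox_{r_{k-1}H_m^*/\eta}(v_m^{k-1})$, \quad $b_m^k\coloneqq2K_m^*u_m^k-s_m^{k-1}$
\STATE \quad send $c_m^k\coloneqq\nabla F_m(y^k)+\xi_m^k-\mu_Fy^k+b_m^k$ to the master
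\STATE at the master:
\STATE \quad broadcast $x^k\coloneqq\prox_{\gamma_kR}\big(\gamma_k(\ell_kx^{k-1}-\frac1M\sum_mc_m^k)\big)$
\STATE at each node $m$:
\STATE \quad $s_m^k\coloneqq b_m^k+\nu_kx^k$, \quad $v_m^k\coloneqq2u_m^k-v_m^{k-1}+\frac{\nu_k}\eta K_mx^k$
\STATE \quad $\bar x^k\coloneqq(1-\alpha_k)\bar x^{k-1}+\alpha_kx^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the distributed warm-up algorithm, the master broadcasts $y^k$, node $m$ returns $\nabla F_m(y^k)+\xi_m^k+K_m^*\prox_{\tau H_m^*}(u_m^0+\tau K_my^k)$, and the master performs the other updates.

\begin{theorem}[sharp complexity of distributed splitting]\label{th:dist}
For every $M\geq1$, with the conventions \eqref{eq:distconst}, Theorems~\ref{th:main} and~\ref{th:warm} hold for the distributed algorithms. Theorems~\ref{th:lower} and~\ref{th:law} hold for the number of rounds needed on the class of problems \eqref{eq:dist} with given $L_F,\mu_F,\mu_R,\eta,\sigma,D_x,D_u$.
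\end{theorem}

By comparison, \cite[Theorem 7]{cmr} needs exact gradients, smoothness constants for the individual $F_m$, and $\eta\geq\max_m\|K_m\|^2$ unless all the $F_m$ are equal.

\section{Analysis of the Algorithms}\label{sec:upper}

All iterates are Lipschitz functions of the noises, so the expectations below are finite. We control the noise with the following fact.

\begin{lemma}[correlation with the noise]\label{lem:noise}
Let $\psi:\mathcal X\to\mathcal X$ be a $c$-Lipschitz map determined before the $k$-th gradient call, with $\psi(0)$ square-integrable. Then $|\E\langle\xi^k,\psi(\xi^k)\rangle|\leq c\sigma^2$.
\end{lemma}
\begin{proof}
We have $\E\langle\xi^k,\psi(0)\rangle=0$ and $|\langle\xi^k,\psi(\xi^k)-\psi(0)\rangle|\leq c\|\xi^k\|^2$.
\end{proof}

\subsection{The PDPR Algorithm: Proof of Theorem~\ref{th:main}}

Following \cite{ov,cmr}, define $Q:\mathcal X\times\mathcal U\to\mathcal U$ by $Q(x,w)=Kx+(\eta I-KK^*)^{1/2}w$, so that $QQ^*=\eta I$. Let
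\begin{equation*}
\zeta^0=Q^*u^0,\qquad\zeta^k=2Q^*u^k-\zeta^{k-1}+\nu_k(x^k,0).
\end{equation*}
By induction, the $\mathcal X$-component of $\zeta^k$ is $s^k$, and $Q\zeta^k=\eta v^k$. Set
\begin{equation*}
e^k=x^k-x^\star,\qquad d^k=\zeta^k-Q^*u^\star-r_k(x^\star,0),\qquad\tilde d^k=2Q^*(u^k-u^\star)-d^{k-1}.
\end{equation*}
Since $\nu_k=r_{k-1}+r_k$, we have
\begin{equation}
d^k=\tilde d^k+\nu_k(e^k,0).\label{eq:wave}
\end{equation}

\emph{The step on $H$.} Expanding the square gives
\begin{equation}
\|\tilde d^k\|^2=\|d^{k-1}\|^2-4\big\langle u^k-u^\star,\;\eta(v^{k-1}-u^k)-r_{k-1}Kx^\star\big\rangle\leq\|d^{k-1}\|^2.\label{eq:H}
\end{equation}
For $k\geq2$, the inequality follows from $\eta(v^{k-1}-u^k)\in r_{k-1}\partial H^*(u^k)$, $Kx^\star\in\partial H^*(u^\star)$ and monotonicity. For $k=1$, the inner product is zero.

\emph{The step on $R$.} The definitions of $x^k$ and $x^\star$ give
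\begin{align}
-\ell_k(x^k-x^{k-1})-\nabla F_0(y^k)-\xi^k-b^k-(\mu+r_{k-1})x^k&\in\partial R_0(x^k),\label{eq:incl}\\
-\nabla F_0(x^\star)-K^*u^\star-\mu x^\star&\in\partial R_0(x^\star).\notag
\end{align}
Let $D(x)=F_0(x)-F_0(x^\star)-\langle\nabla F_0(x^\star),x-x^\star\rangle\geq0$. The $\mathcal X$-component of $\tilde d^k$ is $b^k-K^*u^\star+r_{k-1}x^\star$, and $\nu_k/2=\mu+r_{k-1}$. By \eqref{eq:wave} and the monotonicity of $\partial R_0$,
\begin{align}
\|d^k\|^2-\|\tilde d^k\|^2&=2\nu_k\big\langle e^k,\;b^k+(\mu+r_{k-1})x^k-K^*u^\star-\mu x^\star\big\rangle\notag\\
&\leq-2\nu_k\big\langle e^k,\;\ell_k(x^k-x^{k-1})+\nabla D(y^k)+\xi^k\big\rangle.\label{eq:R}
\end{align}
Since $\nu_k\ell_k=8\mu L$, we also have
\begin{equation}
2\nu_k\ell_k\langle e^k,x^k-x^{k-1}\rangle=8\mu L\big(\|e^k\|^2-\|e^{k-1}\|^2+\|x^k-x^{k-1}\|^2\big).\label{eq:three}
\end{equation}

\emph{The step on $F$.} We have $\bar x^k-y^k=\alpha_k(x^k-x^{k-1})$. Smoothness, convexity and $D(x^\star)=0$ yield
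\begin{align*}
D(\bar x^k)&\leq D(y^k)+\langle\nabla D(y^k),\bar x^k-y^k\rangle+\tfrac{L\alpha_k^2}2\|x^k-x^{k-1}\|^2\\
&\leq(1-\alpha_k)D(\bar x^{k-1})+\alpha_k\langle\nabla D(y^k),e^k\rangle+\tfrac{L\alpha_k^2}2\|x^k-x^{k-1}\|^2.
\end{align*}
Multiplying by $4\mu k^2$ and using $k\alpha_k\leq2$, we obtain
\begin{equation}
4\mu k^2D(\bar x^k)\leq4\mu(k-1)^2D(\bar x^{k-1})+2\nu_k\langle\nabla D(y^k),e^k\rangle+8\mu L\|x^k-x^{k-1}\|^2.\label{eq:F}
\end{equation}

\emph{Conclusion.} Let $\mathcal V_k=\|d^k\|^2+8\mu L\|e^k\|^2+4\mu k^2D(\bar x^k)$. Combining \eqref{eq:H} and \eqref{eq:R}--\eqref{eq:F} gives
\begin{equation*}
\mathcal V_k\leq\mathcal V_{k-1}-2\nu_k\langle\xi^k,e^k\rangle.
\end{equation*}
By \eqref{eq:incl}, $x^k$ is a Lipschitz function of $\xi^k$ with constant $1/(\ell_k+\mu+r_{k-1})\leq2/\nu_k$. Lemma~\ref{lem:noise} then gives $\E\mathcal V_k\leq\mathcal V_0+4k\sigma^2$. By \eqref{eq:wave} and \eqref{eq:H},
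\begin{equation*}
\nu_k^2\,\E\|e^k\|^2\leq2\E\mathcal V_k+2\E\mathcal V_{k-1}\leq4\mathcal V_0+16(k-\tfrac12)\sigma^2.
\end{equation*}
The theorem follows, because $\nu_k=4\mu(k-\frac12)$ and $\mathcal V_0=\eta\|u^0-u^\star\|^2+8\mu L\|x^0-x^\star\|^2$.\qed

\subsection{The Warm-up Algorithm: Proof of Theorem~\ref{th:warm}}

\emph{The parameters.} By induction, $a_k^2=1+t_k^2$ and
\begin{equation}
(1-q^2)t_k^2=t_{k-1}^2+2qa_{k-1}t_k.\label{eq:t}
\end{equation}
Indeed, if $a_{k-1}^2=1+t_{k-1}^2$, then $t_k$ is the positive root of \eqref{eq:t}, and \eqref{eq:t} says that $(a_{k-1}+qt_k)^2=1+t_k^2$. Hence $a_k$, $t_k$ and $t_k/a_k$ increase. It follows that $0\leq\beta_k\leq qt_k/(2\mu)\leq\delta_k<a_k/\mu$ for $k\geq1$, and that
\begin{equation*}
t_k-t_{k-1}=\frac{qt_k(a_k+a_{k-1})}{t_k+t_{k-1}}\geq qa_k.
\end{equation*}
Adding $a_k-a_{k-1}=qt_k$ gives $(1-q)(a_k+t_k)\geq a_{k-1}+t_{k-1}$. We deduce
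\begin{equation}
a_k\geq\tfrac12(1-q)^{-k},\qquad\text{and also}\qquad q\sum_{j=1}^kt_j^2\leq\sum_{j=1}^k(a_j^2-a_{j-1}^2)\leq a_k^2.\label{eq:a}
\end{equation}

\emph{The smoothed problem.} The function
\begin{equation*}
f(x)=F_0(x)+\max_u\Big\{\langle u,Kx\rangle-H^*(u)-\tfrac1{2\tau}\|u-u^0\|^2\Big\}
\end{equation*}
is convex and $\Lambda$-smooth, and $g^k=\nabla f(y^k)+\xi^k$. Let $x_\tau$ minimize $f+\frac\mu2\|\cdot\|^2+R_0$, and let $u_\tau$ attain the maximum at $x_\tau$. Then $-K^*u_\tau\in\partial(F+R)(x_\tau)$ and $Kx_\tau-(u_\tau-u^0)/\tau\in\partial H^*(u_\tau)$. By monotonicity,
\begin{equation}
\mu\|x_\tau-x^\star\|^2\leq-\langle u_\tau-u^\star,K(x_\tau-x^\star)\rangle\leq-\frac{\langle u_\tau-u^\star,u_\tau-u^0\rangle}\tau\leq\frac{\|u^0-u^\star\|^2}{4\tau}.\label{eq:bias}
\end{equation}
Set $g_\tau=\nabla f(x_\tau)$, $w_\tau=-\mu x_\tau-g_\tau\in\partial R_0(x_\tau)$, and
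\begin{equation*}
p_\tau=x_\tau-\frac{g_\tau}\Lambda=\frac{x_\tau+q^2w_\tau/\mu}{1-q^2},\qquad z_\tau^k=a_kx_\tau-\beta_kw_\tau,\qquad\bar z_\tau^k=a_kx_\tau+\delta_kw_\tau.
\end{equation*}
By \eqref{eq:t} and the definitions of the parameters,
\begin{equation}
x_\tau=\frac{t_{k-1}^2}{t_k^2}p_\tau+\frac{2q}{(1-q^2)t_k}z_\tau^{k-1},\qquad\bar z_\tau^k=z_\tau^{k-1}-\frac{qt_k}\mu g_\tau.\label{eq:fixed}
\end{equation}

\emph{The step on $R$.} The last two lines of the algorithm write $\bar z^k=a_kx^k+\delta_kw$ with $w\in\partial R_0(x^k)$, and return $z^k=a_kx^k-\beta_kw$. The differences $\Delta x,\Delta w$ between two such decompositions satisfy $\langle\Delta x,\Delta w\rangle\geq0$, so
\begin{equation*}
\|a_k\Delta x-\beta_k\Delta w\|^2\leq a_k^2\|\Delta x\|^2+\delta_k^2\|\Delta w\|^2\leq\|a_k\Delta x+\delta_k\Delta w\|^2.
\end{equation*}
Thus $\bar z^k\mapsto z^k$ and $\bar z^k\mapsto a_kx^k$ are nonexpansive. They send $\bar z_\tau^k$ to $z_\tau^k$ and $a_kx_\tau$, respectively.

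\emph{The step on $f$.} Being convex and $\Lambda$-smooth, $f$ is the Moreau envelope of a proper closed convex function $\Phi$ \cite[Theorem 18.15]{bc}, so that $\nabla f(y)\in\partial\Phi(y-\nabla f(y)/\Lambda)$ for all $y$. For $k\geq1$, put
\begin{equation*}
\tilde p^k=p^k+\xi^k/\Lambda,\qquad h^k=\nabla f(y^k)-g_\tau,\qquad\phi_k=\Phi(\tilde p^k)-\Phi(p_\tau)-\langle g_\tau,\tilde p^k-p_\tau\rangle\geq0.
\end{equation*}
Since $\nabla f(y^k)\in\partial\Phi(\tilde p^k)$, we have $\phi_k\leq\langle h^k,\tilde p^k-p_\tau\rangle$ and $\phi_k\leq\phi_{k-1}+\langle h^k,\tilde p^k-\tilde p^{k-1}\rangle$. We add these inequalities with weights $t_k^2-t_{k-1}^2$ and $t_{k-1}^2$; terms with weight $t_0=0$ are absent. Using $\tilde p^k-p_\tau=y^k-x_\tau-h^k/\Lambda$ and \eqref{eq:fixed}, and writing $Z=z^{k-1}-z_\tau^{k-1}$, we get
\begin{equation*}
t_k^2\phi_k-t_{k-1}^2\phi_{k-1}\leq\Big\langle h^k,\;\frac{2qt_k}{1-q^2}Z-\frac{t_k^2}\Lambda h^k-\frac{t_{k-1}^2}\Lambda\xi^{k-1}\Big\rangle.
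\end{equation*}
Equivalently,
\begin{equation}
\frac{1-q^2}\mu\big(t_k^2\phi_k-t_{k-1}^2\phi_{k-1}\big)\leq\|Z\|^2-\Big\|Z-\frac{qt_k}\mu h^k\Big\|^2-\frac{q^2t_{k-1}^2}{\mu^2}\langle h^k,\xi^{k-1}\rangle.\label{eq:item}
\end{equation}

\emph{The noise.} As functions of $\xi^{k-1}$, the points $p^{k-1}$ and $z^{k-1}$ are Lipschitz with constants $1/\Lambda$ and $qt_{k-1}/\mu$. So $y^k$ is $(3/\Lambda)$-Lipschitz and $h^k$ is $3$-Lipschitz. By Lemma~\ref{lem:noise}, $|\E\langle h^k,\xi^{k-1}\rangle|\leq3\sigma^2$. Moreover, $\bar z^k-\bar z_\tau^k=Z-\frac{qt_k}\mu(h^k+\xi^k)$, where $Z$ and $h^k$ are determined before $\xi^k$.

Let $\mathcal W_0=\|x^0-x_\tau\|^2$ and $\mathcal W_k=\|\bar z^k-\bar z_\tau^k\|^2+\frac{1-q^2}\mu t_k^2\phi_k$. Then \eqref{eq:item} and the step on $R$ give
\begin{equation*}
\E\mathcal W_k\leq\E\mathcal W_{k-1}+4q^2t_k^2\sigma^2/\mu^2,\qquad a_k^2\|x^k-x_\tau\|^2\leq\mathcal W_k.
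\end{equation*}
By \eqref{eq:a}, $\E\|x^k-x_\tau\|^2\leq\|x^0-x_\tau\|^2/a_k^2+4q\sigma^2/\mu^2$. Since $a_k\geq1$, the triangle inequality yields
\begin{equation*}
\big(\E\|x^k-x^\star\|^2\big)^{1/2}\leq\frac{\|x^0-x^\star\|}{a_k}+2\|x_\tau-x^\star\|+\frac{2\sqrt q\,\sigma}\mu.
\end{equation*}
We conclude with \eqref{eq:a}, \eqref{eq:bias} and $q\leq\kappa^{-1/2}$.\qed

\section{Derivation of the Lower Bound}\label{sec:lower}

Let $m=T(\rho)$. If $A+B>0$, then $m>0$ and $A/m^2+B/m=\rho^2$. We prove that, for every integer $n\geq0$, the worst-case mean squared error of any method with $N=N_0+n$ rounds is at least
\begin{equation}
\rho^2\quad\text{if }n=0,\qquad\qquad\frac A{(m+n)^2}+\frac B{m+n}\quad\text{if }n\geq1\text{ and }A+B>0.\label{eq:risk}
\end{equation}
This implies Theorem~\ref{th:lower}. Indeed, the first bound shows that reaching $\eps<\rho$ takes $N_0+n$ rounds with $n\geq1$, which settles the case $A=B=0$. Otherwise, the second bound forces $m+n\geq T(\eps)$.

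The hard problem has three parts. Gradient calls uncover a first chain of directions, one at a time. Proximal calls uncover a second chain. One more direction is only seen through the noise. The last two parts stay invisible to all three oracles until the first chain is exhausted, and this makes the costs add. Symbols introduced in this section are local to it.

\subsection{Two Lemmas}

To a list of pairs $(g_1,c_1),\ldots,(g_P,c_P)\in\mathbb R^d\times\mathbb R$ and a margin $\delta'>0$ we associate the convex function
\begin{equation}
\Phi(p)=\max_{1\leq l\leq P}\big\{\langle g_l,p\rangle+c_l+\delta'(P-l)\|p\|\big\}.\label{eq:Phi}
\end{equation}
Let $\Phi^{(i)}$ be the maximum of the first $i$ pieces.

\begin{lemma}[truncation]\label{lem:trunc}
Let $\gamma>0$ and $p=\prox_{\gamma\Phi^{(i)}}(y)$. Then $p=\varsigma y-\gamma\sum_{l\leq i}\pi_lg_l$ for some $\varsigma,\pi_l\in[0,1]$. If
\begin{equation}
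\langle g_l-g_i,p\rangle+c_l-c_i\leq\delta'\|p\|\quad\text{for all }l>i,\label{eq:test}
\end{equation}
then $p=\prox_{\gamma\Phi}(y)$.
\end{lemma}
\begin{proof}
If $p=0$, take all coefficients zero. Otherwise, the optimality condition reads $y-p=\gamma\bar g+cp$, where $c\geq0$ and $\bar g$ is a convex combination of $g_1,\ldots,g_i$. So $p=(y-\gamma\bar g)/(1+c)$. Under \eqref{eq:test}, $\Phi(p)=\Phi^{(i)}(p)$. As $\Phi\geq\Phi^{(i)}$, the point $p$ also minimizes $\gamma\Phi+\frac12\|\cdot-y\|^2$.
\end{proof}

From now on, $\mathcal X=\mathcal U=\mathbb R^d$ with $d$ large, $K=\sqrt\eta\,I$ and $x^0=u^0=0$. Let $\Gamma$ be a Haar-distributed orthogonal matrix, and let $\bar\xi_1,\ldots,\bar\xi_N$ be i.i.d.\ $\mathcal N(0,I/d)$ vectors independent of $\Gamma$. Given $F,R,H$, we run the method on $F\circ\Gamma^\top$, $R\circ\Gamma^\top$, $H\circ\Gamma^\top$, with noise $\sigma\Gamma\bar\xi_k$ at the $k$-th gradient call. For each fixed $\Gamma$, this noise is i.i.d.\ Gaussian and satisfies Assumption~\ref{as:noise}.

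We regard the output as a last query, and we multiply all query points and answers by $\Gamma^\top$. They become queries and answers for $F,R,H$, with noise $\sigma\bar\xi_k$.

\begin{lemma}[random rotation]\label{lem:rot}
On an enlarged probability space, there are i.i.d.\ $\mathcal N(0,I/d)$ vectors $\omega_1,\ldots,\omega_{3N+1}$, independent of the $\bar\xi_k$, such that the $t$-th query lies in the span of $\omega_1,\ldots,\omega_t$ and the first $t-1$ answers.
\end{lemma}
\begin{proof}
Condition on the random seed of the method and on the $\bar\xi_k$. Record the history both before and after multiplication by $\Gamma^\top$. Each query then reveals the image under $\Gamma^\top$ of a known vector, and each answer reveals the image under $\Gamma$ of a known vector.

Let $S$ be the span of the first $t-1$ queries and answers. By induction and invariance of the Haar measure, the history determines $\Gamma$ on $S$, and conditionally on it $\Gamma$ is a uniformly distributed isometry from $S^\perp$ to $(\Gamma S)^\perp$. Hence the $t$-th query lies in $S+\mathbb R\upsilon$, where $\upsilon$ is conditionally uniform on the unit sphere of $S^\perp$. If the query lies in $S$, or is not made, we draw $\upsilon$ independently.

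Draw a fresh $\omega\sim\mathcal N(0,I/d)$ and set $\omega_t=P_S\omega+\|P_{S^\perp}\omega\|\upsilon$, where $P_S$ denotes orthogonal projection. Conditionally on the past, $\omega_t$ is $\mathcal N(0,I/d)$. Almost surely the query lies in $S+\mathbb R\omega_t$, and the claim follows by induction.
\end{proof}

\subsection{The Hard Problem}

Let $q=\kappa^{-1/2}$, so that $L=\mu(1-q^2)/q^2$, and let $J=2n+1$. Choose orthonormal vectors $e_1,\ldots,e_{N_0}$, $f_0,\ldots,f_J$ and $h$. We describe the case $A>0$. If $A=0$, omit the $f_j$ and set all $S_j$, as well as $v$, $w$, $\Phi_R$ and $\Phi_H$, to zero.

\emph{The solution.} Define
\begin{equation*}
S_j=\frac{2A}{(m+n)(2m+j-1)}\quad(1\leq j\leq J),\qquad S_{J+1}=0,
\end{equation*}
and positive numbers $a_i,b_j$ by
\begin{equation*}
a_i^2=q(2-q)(1-q)^{2(i-1)}D_x^2,\qquad b_0^2=S_1,\qquad b_j^2=S_j-S_{j+1}\quad(1\leq j\leq J).
\end{equation*}
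Note that $S_1\leq A/m^2\leq\rho^2$, that $b_J^2=A/(m+n)^2$, and that
\begin{equation}
\sum_{l=i}^{N_0}a_l^2=(1-q)^{2(i-1)}D_x^2-9\rho^2.\label{eq:tail}
\end{equation}
Let
\begin{equation*}
x^\star=\sum_{i=1}^{N_0}a_ie_i+\sum_{j=0}^Jb_jf_j+\rho h.
\end{equation*}
Then $\|x^\star\|^2=D_x^2-8\rho^2+2S_1\leq D_x^2$.

\emph{The subgradients.} For a small $\delta>0$, set $V_0=W_0=\delta$, $V_{J+1}=W_{J+1}=0$ and, for $1\leq j\leq J$,
\begin{equation*}
(V_j,W_j)=\begin{cases}(\delta,\,-\mu S_j-\delta)&\text{if $j$ is odd},\\(-\mu S_j-\delta,\,\delta)&\text{if $j$ is even}.\end{cases}
\end{equation*}
Let $v=\sum_{j=0}^Jv_jf_j$ and $w=\sum_{j=0}^Jw_jf_j$, where $v_j=(V_j-V_{j+1})/b_j$ and $w_j=(W_j-W_{j+1})/b_j$. We have $v_0=0$, and $v_j+w_j=-\mu b_j$ for $j\geq1$. Therefore
\begin{equation}
g\coloneqq-\mu x^\star-v-w=-\mu\sum_{i=1}^{N_0}a_ie_i-\Big(2\mu b_0+\frac{2\delta}{b_0}\Big)f_0-\mu\rho h.\label{eq:g}
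\end{equation}
At $\delta=0$, we have $v_J=0$ and, for odd $j<J$,
\begin{equation*}
v_j^2+v_{j+1}^2=\mu^2S_{j+1}^2\Big(\frac1{b_j^2}+\frac1{b_{j+1}^2}\Big)=\frac{2\mu^2A}{m+n}\Big(\frac{2m+j-1}{2m+j}+\frac{2m+j+1}{2m+j}\Big)=\frac{4\mu^2A}{m+n}.
\end{equation*}
There are $n$ such pairs. So $\|v\|^2<4\mu^2A=\eta D_u^2$ for all small $\delta$.

\emph{The functions.} Write $v^{<j}=\sum_{l<j}v_lf_l$, and define $w^{<j}$ likewise. We define three functions of the form \eqref{eq:Phi} by the following lists, ordered by increasing index.
\begin{itemize}
\item $\Phi_H$: the pairs $(v^{<j},0)$ for $j\in\{0\}\cup\{1,3,\ldots,J\}\cup\{J+1\}$.
\item $\Phi_R$: the pairs $(w^{<j},0)$ for $j\in\{0,2,\ldots,J+1\}$.
\item $\Phi_F$: the pairs $(g_i,c_i)$ for $1\leq i\leq N_0$, followed by $(g,0)$, where
\begin{equation*}
g_i=-\mu\sum_{l<i}a_le_l-\frac\mu qa_ie_i,\qquad c_i=\frac\mu{1+q}\sum_{l=i}^{N_0}a_l^2.
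\end{equation*}
\end{itemize}
The last pieces are the linear functions with gradients $v$, $w$ and $g$. For every other index of the first list, $\langle v-v^{<j},x^\star\rangle=V_j=\delta>0$. Likewise $\langle w-w^{<j},x^\star\rangle=\delta$ in the second list. For the third list, let $p^\star=x^\star-g/L$. At $\delta=0$, \eqref{eq:tail} and \eqref{eq:g} give
\begin{align*}
\frac{1-q^2}\mu\big(\langle g-g_i,p^\star\rangle-c_i\big)&=\frac{a_i^2}q-(2-q)\sum_{l=i}^{N_0}a_l^2-2(1+q^2)S_1-\rho^2\\
&=9(2-q)\rho^2-2(1+q^2)S_1-\rho^2>0.
\end{align*}
We fix $\delta>0$, and then the margin $\delta'>0$, so small that $\|v\|^2\leq\eta D_u^2$ and the last pieces attain the maxima at $x^\star$, $x^\star$ and $p^\star$, respectively. Then
\begin{equation*}
v\in\partial\Phi_H(x^\star),\qquad w\in\partial\Phi_R(x^\star),\qquad g\in\partial\Phi_F(p^\star).
\end{equation*}
Finally, let
\begin{equation*}
F(x)=\min_p\Big\{\Phi_F(p)+\frac L2\|x-p\|^2\Big\}+\frac{\mu_F}2\|x\|^2,\qquad R=\Phi_R+\frac{\mu_R}2\|\cdot\|^2,\qquad H=\Phi_H(\cdot/\sqrt\eta).
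\end{equation*}
These functions have the required constants, and $\nabla F(x^\star)=g+\mu_Fx^\star$. By \eqref{eq:g}, $(x^\star,v/\sqrt\eta)$ is a primal--dual solution, and it satisfies the bounds $D_x$ and $D_u$.

A gradient call at $y$ returns $L_Fy-L\,\prox_{\Phi_F/L}(y)$ plus the noise. By scaling and the Moreau identity, a proximal call at $y$ returns a linear combination of $y$ and $\prox_{\gamma\Phi}(cy)$, for some $\gamma,c>0$ and $\Phi\in\{\Phi_R,\Phi_H\}$.

\subsection{Proof of the Error Bound}

Consider the family formed by the $e_i$, the $f_j$, $h$, the $\bar\xi_k$ and the $\omega_t$. Neither its size nor the constants chosen above depend on $d$. For $\delta''\in(0,\frac12]$, let $\Omega$ be the event that its Gram matrix is within $\delta''$ of the identity in operator norm. By the law of large numbers, $\mathbb P(\Omega)\to1$ as $d\to\infty$.

On $\Omega$ the family is linearly independent. Let $[p]$ denote the coordinate vector of a point $p$ in its span. Then
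\begin{equation*}
\big|\langle p,p'\rangle-[p]\cdot[p']\big|\leq2\delta''\|p\|\|p'\|,\qquad\|p\|^2\geq(1-\delta'')\,[p]\cdot[p].
\end{equation*}
Take $\delta''$ so small that $2\delta''\|g_l-g_i\|\leq\delta'$ for any two vectors $g_l,g_i$ in any of the three lists. Then \eqref{eq:test} follows from
\begin{equation}
[g_l-g_i]\cdot[p]\leq c_i-c_l\quad\text{for all }l>i.\label{eq:test2}
\end{equation}
We work on $\Omega$. By Lemmas~\ref{lem:trunc} and~\ref{lem:rot}, all queries and answers lie in the span of the family. By Lemma~\ref{lem:rot}, if all past answers have zero coordinate on one of $e_i$, $f_j$ or $h$, then so does the next query.

\emph{The first chain.} We claim that, for $1\leq i\leq N_0+1$, all answers preceding the $i$-th gradient call have zero coordinates on $e_i,\ldots,e_{N_0}$, on all the $f_j$, and on $h$. We argue by induction on the calls.

For a proximal call, truncate the list at its first pair, which is $(0,0)$. Then $p$ is a multiple of the query, and \eqref{eq:test2} holds with equality. So the answer is a multiple of the query.

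For the $i$-th gradient call, with $i\leq N_0$, truncate the list of $\Phi_F$ at $(g_i,c_i)$. Then $p$ has coordinate $\pi_i\mu a_i/(qL)$ on $e_i$, and zero coordinates on the later $e_l$, on the $f_j$ and on $h$. For $l>i$, the vector $g_l-g_i$ has coordinate $\mu a_i(1-q)/q$ on $e_i$, and zero coordinates on $e_1,\ldots,e_{i-1}$ and on the Gaussian vectors. Hence
\begin{equation*}
[g_l-g_i]\cdot[p]\leq\frac{\mu^2(1-q)a_i^2}{q^2L}=\frac{\mu a_i^2}{1+q}\leq c_i-c_l.
\end{equation*}
So $p$ is the true proximal point, and the claim follows.

In particular, the answers of the first $N_0$ rounds have zero coordinates on all the $f_j$ and on $h$. At most $n$ gradient calls and $2n$ proximal calls remain.

\emph{The second chain.} The vectors in the list of $\Phi_F$ have no component on $f_1,\ldots,f_J$, so gradient calls create no coordinate on these vectors. Consider a proximal call whose query has zero coordinates on $f_j,\ldots,f_J$, where $1\leq j<J$. The list of the function called contains an index $j'\in\{j,j+1\}$. If we truncate there, $p$ has zero coordinates on $f_{j'},\ldots,f_J$, and \eqref{eq:test2} holds with equality. The answer therefore has zero coordinates on $f_{j+1},\ldots,f_J$. After at most $2n=J-1$ proximal calls, the output $\hat x$ still has zero coordinate on $f_J$.

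\emph{The noisy direction.} Among the vectors of the three lists, only $g$ involves $h$. By Lemma~\ref{lem:trunc}, each remaining gradient call returns a combination of its query, the $e_i$, $f_0$, and a vector
\begin{equation*}
\sigma\bar\xi_k-\pi_k\mu\rho h,\qquad\pi_k\in[0,1].
\end{equation*}
Neither $h$ nor these $\bar\xi_k$ enter the span in any other way. So there are at most $n$ reals $\lambda_k$ such that $\hat x$ has coordinate $\sigma\lambda_k$ on $\bar\xi_k$ and coordinate $-\rho X$ on $h$, where $X=\mu\sum_k\lambda_k\pi_k$. Consequently,
\begin{equation*}
\frac{\|\hat x-x^\star\|^2}{1-\delta''}\geq S_J+\rho^2(1+X)^2+\sigma^2\sum_k\lambda_k^2.
\end{equation*}
If $n=0$, the right-hand side is at least $\rho^2$. If $n\geq1$ and $A+B>0$, then $X^2\leq n\mu^2\sum_k\lambda_k^2$, and the right-hand side is at least
\begin{equation*}
S_J+\min_{X\in\mathbb R}\Big\{\rho^2(1+X)^2+\frac BnX^2\Big\}=S_J+\frac B{B/\rho^2+n}\geq\frac A{(m+n)^2}+\frac B{m+n},
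\end{equation*}
because $B/\rho^2\leq m$.

The mean squared error, averaged over $\Gamma$, is thus at least $(1-\delta'')\mathbb P(\Omega)$ times the quantity in \eqref{eq:risk}. The same then holds for some fixed $\Gamma$. Letting $d\to\infty$, and then $\delta''\to0$, proves \eqref{eq:risk}.\qed

\section{Derivation of the Distributed Results}\label{sec:distproof}

We prove Theorem~\ref{th:dist}. Equip $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_M$ with the inner product $\frac1M\sum_m\langle u_m,u_m'\rangle$. Set $Kx=(K_mx)_m$ and $H(u)=\frac1M\sum_mH_m(u_m)$. Then \eqref{eq:dist} is an instance of \eqref{eq:pb}, with
\begin{equation*}
K^*u=\frac1M\sum_mK_m^*u_m,\qquad\|K\|^2=\Big\|\frac1M\sum_mK_m^*K_m\Big\|,\qquad\prox_{\gamma H^*}(u)=\big(\prox_{\gamma H_m^*}(u_m)\big)_m.
\end{equation*}
All nodes evaluate their gradients at the same point, and $\xi^k=\frac1M\sum_m\xi_m^k$ satisfies Assumption~\ref{as:noise} with $\sigma$ as in \eqref{eq:distconst}. With $s^k=\frac1M\sum_ms_m^k$ and $b^k=\frac1M\sum_mb_m^k$, the distributed algorithms coincide with those of Section~\ref{sec:three}. This gives all the upper bounds.

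For the lower bounds, take the problem of Section~\ref{sec:lower} and give $R$ to the master. Give the first node
\begin{equation*}
F_1=MF,\qquad K_1=\sqrt M\,K,\qquad H_1=MH(\cdot/\sqrt M),\qquad\xi_1^k=M\xi^k,
\end{equation*}
and give the other nodes zero functions, operators and noises. The objective is unchanged, and $(\sqrt M\,u^\star,0,\ldots,0)$ is a dual solution. The quantities in \eqref{eq:distconst} therefore equal those of the original problem. Any distributed method is then a method for \eqref{eq:pb} with the same number of rounds, so Theorem~\ref{th:lower} applies.\qed

\end{document}
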